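# The Exchange Rate between Inner and Outer Weight Decay in Bilevel Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled differentiation can overfit the validation set, and weight decay in either level of the bilevel program is known to improve its stability bound. We ask how much outer weight decay $\mu$ is needed to pay for $K$ inner steps with learning rate $\eta$ and inner weight decay $\nu$. The answer is a phase transition. For convex inner losses with four bounded derivatives, the critical value is $\mu_c\asymp\min\{\eta K,1/\nu\}^{5/2}$. Above it, the worst-case generalization gap is of order $1/m$ in the validation size $m$, however long the outer level runs. Below it, $O(\log m)$ outer steps on $O(m)$ hyperparameters can produce a gap that does not decay with $m$, even when both losses are convex. Further derivatives do not improve the exponent $5/2$. It becomes $3$ with one derivative fewer, and $2$ for losses of logistic type. One formula gives the threshold for convex and nonconvex inner losses. The lower bounds concern the generalization gap itself, whereas earlier ones concern uniform stability.

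## 1 Introduction

Gradient-based hyperparameter optimization (HO) trains a model for $K$ steps, differentiates the validation loss through those steps, and updates the hyperparameter. This method, *unrolled differentiation* (UD), can tune very many hyperparameters. It can also overfit the validation set when $K$ and the number $T$ of outer steps are large [3, 7].

Bao et al. [3] studied this effect through uniform stability on validation. They bounded the generalization gap by a multiple of $T^\kappa/m$ with $\kappa<1$, and showed that weight decay in either level lowers the bound. They left the comparison of the two weight decays open. Their bound grows with $T$, so it does not decide when overfitting actually occurs. This leads to two questions:

- *For which triples $(K,\nu,\mu)$ can UD overfit, and by how much?*
- *At what rate can one weight decay be traded for the other?*

Our first contribution is the worst-case gap on both sides of a critical curve. Suppose the inner loss is convex with four bounded derivatives, and there are $d$ hyperparameters. Put $\tau\asymp\min\{\eta K,1/\nu\}$ and $\rho=\tau^2/(\mu+\tau^2)$. For absolute constants $c$ and $C$,

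$$
\text{worst-case gap of UD}\ \asymp\
\begin{cases}
\dfrac{\rho}{m}, & \mu\ge C\tau^{5/2},\\[2mm]
\dfrac{\rho}{\sqrt m}+\rho^2\min\Big\{1,\sqrt{\dfrac dm}\Big\}, & \tau^2\le\mu\le c\,\tau^{5/2}.
\end{cases}
\tag{1}
$$

The second line is also the uniform convergence rate over the ball that the weight decay allows. Below the threshold, UD can therefore overfit as much as any rule that selects from that ball.

Our second contribution explains the exponent. The known smoothness bound for the unrolled loss in the convex case is $O(K^3)$ [3]. We show that this is optimal with three bounded derivatives. A fourth derivative improves it to $K^{5/2}$, and no further derivative helps.

Our third contribution extends the threshold to nonconvex inner losses and compares the two regularizers. They turn out to play different roles. Outer weight decay limits how far tuning can move the model, and inner weight decay determines how large a movement is safe.

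## 2 Problem Formulation

The hyperparameter is $\lambda\in\mathbb R^d$, and the hypothesis $\theta$ lies in a Euclidean space of any dimension. The training set is arbitrary and fixed. We write $\varphi_i(\lambda,\theta)$ for the loss on its $i$th sample and $\hat R^{tr}$ for the average of these losses.

The validation set consists of $m$ independent samples from a distribution $D$. The outer loss $\ell(\lambda,\theta,z)$ has empirical risk $\hat R^{val}$ on this set and expected risk $R$ under $D$. The regularized bilevel program of [3] is

$$
\min_\lambda\ \hat R^{val}(\lambda,\theta^*(\lambda))+\frac\mu2\|\lambda\|^2,\qquad
\theta^*(\lambda)\in\arg\min_\theta\ \hat R^{tr}(\lambda,\theta)+\frac\nu2\|\theta\|^2 .
$$

The *generalization gap* of an algorithm with output $(\hat\lambda,\hat\theta)$ is $\big|\mathbb E[R(\hat\lambda,\hat\theta)-\hat R^{val}(\hat\lambda,\hat\theta)]\big|$. We assume that these expectations exist.

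**Assumption 1.** For every $z$, the function $\ell(\cdot,\cdot,z)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

**Assumption 2.** Each $\varphi_i$ is $C^3$. Every first and second partial derivative of $\nabla_\theta\varphi_i$ with respect to the blocks $\lambda$ and $\theta$ has operator norm at most $2$. Moreover, $\nabla^2_\theta\varphi_i\succeq-\omega I$.

The case $\omega=0$ is that of convex inner losses. The numerical bounds are normalizations.

**Definition 1.** We consider three classes $\mathcal P_s$ of problems, indexed by $s\in\{1,\frac12,0\}$.

- $\mathcal P_1$ consists of all problems satisfying Assumptions 1 and 2.
- $\mathcal P_{1/2}$ also requires $\varphi_i\in C^4$ and $\|D_\theta^4\varphi_i\|\le2$.
- $\mathcal P_0$ instead also requires $|D^3_\theta\varphi_i[u,u,v]|\le 2\|v\|\,u^\top(\nabla^2_\theta\varphi_i+\omega I)u$ for all $u,v$.

The condition in $\mathcal P_0$ is generalized self-concordance [2]. It holds, for example, in data reweighting for logistic regression with features in the unit ball.

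## 3 Unrolling the Regularized Problem

**Unrolled differentiation.** Given $\lambda$, the inner level starts from a fixed $\theta_0$ and performs

$$
\theta_{k+1}=(1-\eta\nu)\theta_k-\eta\nabla_\theta\varphi^{(k)}(\lambda,\theta_k),\qquad 0\le k<K .
$$

Here $\varphi^{(k)}$ is $\hat R^{tr}$ or a minibatch average, chosen independently of the validation set. Let $f_z(\lambda)=\ell(\lambda,\theta_K(\lambda),z)$. The outer level starts from $\lambda_0=0$ and performs

$$
\lambda_{t+1}=(1-\alpha_t\mu)\lambda_t-\alpha_t g_t,\qquad 0\le t<T .
$$

For gradient descent (GD), $g_t$ is the average of $\nabla f_z(\lambda_t)$ over the validation set. For stochastic gradient descent (SGD), it is this gradient at one uniformly drawn validation sample. The output is $(\lambda_T,\theta_K(\lambda_T))$.

**Two scales of the inner level.** Throughout, $\nu,\omega\in[0,1]$, $\eta\le\frac14$ and $\eta K\ge1$. Define

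$$
q=1-\eta(\nu-\omega),\qquad \tau=\eta\sum_{i<K}q^i,\qquad \sigma=\eta\sum_{i<K}\min\{q,1/q\}^i .
$$

Then $q\in[\frac34,\frac54]$, $\tau\ge\sigma\ge\frac12$, and $\sigma\asymp\min\{\eta K,1/|\nu-\omega|\}$. The number $\tau$ measures how strongly the hypothesis responds to the hyperparameter. The number $\sigma$ is the length of time during which the nonlinearity of the inner loss matters. The two coincide when $\nu\ge\omega$. Finally, set

$$
\mu_c=\tau^2\sigma^s,\qquad \rho=\frac{\tau^2}{\mu+\tau^2}.
$$

We allow outer learning rates $0<\alpha_t\le 1/(4(\mu+\tau^2))$. Let $\mathrm{Gap}_s$ be the supremum of the generalization gap over all problems in $\mathcal P_s$, all such learning rates and all $T$. The symbols $c$, $C$ and $\asymp$ refer to absolute constants.

## 4 Main Results

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 4.1 Stability above the Critical Weight Decay

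We begin with the regularity of the unrolled loss.

**Theorem 1 (Smoothness of the unrolled loss).** *For every problem in $\mathcal P_s$, each $f_z$ is $L$-Lipschitz and has a $\gamma$-Lipschitz gradient, where $L=4\tau$ and $\gamma=80\,\tau^2\sigma^s$.*

The gain for $s=\frac12$ has a simple source. Large responses to $\lambda$ occur only in directions where the inner Hessian is close to its lower bound. With a bounded fourth derivative, the third derivative must be small in those directions, since otherwise the lower bound would fail nearby. An energy inequality makes this precise along the whole trajectory.

**Theorem 2 (Stability for every $T$).** *If $\mu\ge160\mu_c$, then UD with GD or SGD in the outer level has generalization gap at most $128\rho/m$.*

A weaker bound needs no smoothness of $f_z$.

**Theorem 3 (Uniform convergence).** *If $\mu\ge\tau^2$, then the iterates of UD satisfy $\|\lambda_t\|\le L/\mu$. Every rule that selects $\lambda$ from this ball and returns $(\lambda,\theta_K(\lambda))$ has generalization gap at most*

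$$
C\Big(\frac\rho{\sqrt m}+\rho^2\min\Big\{1,\sqrt{\frac dm}\Big\}\Big).
$$

### 4.2 Overfitting below the Critical Weight Decay

Below the threshold, UD attains the bound of Theorem 3 after logarithmically many steps.

**Theorem 4 (Lower bounds on the gap).** *Fix $m,d\ge1$ and $s\in\{1,\frac12,0\}$. There are problems in $\mathcal P_s$ with the following properties. Run UD with GD in the outer level, any allowed constant learning rate $\alpha$, and any*

$$
T\ge \frac{C\log(2m)}{\alpha(\mu+\tau^2)} .
$$

1. *For every $\mu\ge0$, one problem has gap at least $c\rho/m$.*
2. *For $0\le\mu\le c\mu_c$, one problem has gap at least $c\big(\rho/\sqrt m+\rho^2\min\{1,\sqrt{d/m}\}\big)$.*

*In these problems all iterates stay in a ball of absolute radius. The outer loss does not depend on $\lambda$, and it is convex when $s>0$. The same bounds hold for SGD in the outer level when $\alpha T$ is fixed and $\alpha$ is small enough.*

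**Remark.** For $s=\frac12$, one may require the inner derivatives of orders $2,\dots,r$ to be bounded by $2$ for any fixed $r$, with constants depending on $r$. Thus $5/2$ is the exponent for every order of smoothness from four on. The outer loss may also be taken infinitely differentiable for any fixed $T$. Indeed, mollification preserves convexity and Assumption 1, and it changes the gap by arbitrarily little.

Theorems 2–4 give the phase diagram.

**Corollary 1.** *For both GD and SGD in the outer level:*

- *If $\mu\ge160\mu_c$, then $\mathrm{Gap}_s\asymp\rho/m$.*
- *If $\tau^2\le\mu\le c\mu_c$, then $\mathrm{Gap}_s\asymp\rho/\sqrt m+\rho^2\min\{1,\sqrt{d/m}\}$.*
- *If $\mu\le\min\{\tau^2,c\mu_c\}$, then $\mathrm{Gap}_s\ge c\min\{1,\sqrt{d/m}\}$.*

The value of $\gamma$ in Theorem 1 is therefore optimal up to a constant. A much smaller $\gamma$ would extend the proof of Theorem 2 to $\mu=c\mu_c$, contradicting Theorem 4 for large $m$.

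### 4.3 Comparison of the Two Weight Decays

The critical value has three regimes.

| Regime | $\mu_c$, up to constants |
|---|---|
| $\nu-\omega\ge 1/(\eta K)$ | $(\nu-\omega)^{-2-s}$ |
| $\lvert\nu-\omega\rvert\le 1/(\eta K)$ | $(\eta K)^{2+s}$ |
| $\omega-\nu\ge 1/(\eta K)$ | $(1+\eta(\omega-\nu))^{2K}(\omega-\nu)^{-2-s}$ |

**The exchange rate.** For convex problems in $\mathcal P_{1/2}$ with a long inner loop, the critical curve is $\mu^2\nu^5\asymp1$. Without inner weight decay, overfitting becomes possible at $\eta K\asymp\mu^{2/5}$. In the third regime, the factor exponential in $2K$ found in [3] is needed for the gap itself, with the negative curvature $\omega$ in place of their smoothness constant.

**The two roles.** Outer weight decay controls the *reach* $\rho$. For $\mu\ge\tau^2$, Theorems 1 and 3 show that tuning changes the risk by at most $L^2/\mu\le32\rho$. For $\rho\le\frac12$, the threshold can be written as

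$$
\rho\,\sigma^s\asymp1 .
$$

Thus outer weight decay alone guarantees the $1/m$ rate only by shrinking the possible benefit of tuning to $O(\sigma^{-s})$. At a fixed reach, the phase depends on $K$ and $\nu$ only through $\sigma$. The exponential growth of $\tau$ in the nonconvex regime cancels, and for $s>0$ the most dangerous value of $\nu$ is $\omega$, where the inner problem is only just convex. Inner weight decay alone does not suffice either, since Theorem 4 applies with $\mu=0$ for every $\nu\in[0,1]$.

**Comparison with cross-validation.** Cross-validation over $T$ candidates has gap $O(\sqrt{\log T/m})$ for bounded losses [3, Theorem 4]. The better dependence of UD on $m$ holds for all $T$ above the threshold. Below it, that advantage is lost with a single hyperparameter. With $d\asymp m$ and $T\asymp\log m$, the gap of UD need not tend to zero at all.

## 5 Related Work

**Generalization in bilevel programming.** The setting, the regularized algorithm and stability on validation come from Bao et al. [3]. Further upper bounds appear in [5, 16, 17]. The closest lower bounds are those of Wang et al. [15], who show that the *uniform stability* bound for UD is essentially tight on a quadratic example. Instability does not imply overfitting. To our knowledge, Theorem 4 gives the first matching lower bounds on the generalization gap of UD, and the threshold has not been identified before. Vicol et al. [14] observed that warm-started inner iterates can encode much information about the outer objective. Our inner loop is always restarted.

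**Smoothness of bilevel objectives.** The standard bound for a strongly convex inner problem is cubic in the condition number [8], and [3] gives the analogous bound $O(K^3)$ for convex unrolling. The pointwise inequality behind our exponent $5/2$ is Glaeser's [9]. Nesterov [11] used an inequality of the same kind for convex functions in tensor methods.

**Stability and convex lower bounds.** Given Theorem 1, Theorem 2 is the contraction argument of Hardt et al. [10], in the framework of [4]. Our lower bound borrows the packing of convex losses from Feldman [6]. The idea of storing the sample in the iterate and decoding it later appears in lower bounds for nonsmooth convex GD [1, 12]. Here both losses are smooth, and the instability comes from unrolling.

## 6 Conclusion

The generalization of regularized UD changes abruptly at $\mu\asymp\tau^2\sigma^s$. This curve gives the worst-case exchange rate between outer weight decay, inner weight decay and the number of inner steps.

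Several points remain open. The threshold is located only up to a constant factor. For $\mu<\tau^2$ and $d<m$, we give a lower bound without a matching upper bound. The lower bound for SGD uses small learning rates. Finally, the results are worst-case statements, and we have not tested where particular tasks lie relative to the critical curve.

## A Proofs of the Upper Bounds

Let $\tau_k=\eta\sum_{i<k}q^i$, so that $\tau_{k+1}=q\tau_k+\eta$ and $\tau_K=\tau$. Let $\bar q=\max\{q,1\}$. In sums over $0\le k<K$, we write $i=K-1-k$.

We have $\tau_k\le\tau_{k+1}\le\bar q^{-i}\tau$ and $q/\bar q^2=\min\{q,1/q\}$. Hence

$$
\eta\sum_k q^i\tau_k^j\le\tau^j\sigma\qquad(j\ge2).
\tag{2}
$$

### A.1 Proof of Theorem 1

The conditions on the $\varphi_i$ are preserved under averaging, so they hold for each $\varphi^{(k)}$. Put

$$
H_k=\nabla_\theta^2\varphi^{(k)}(\lambda,\theta_k)+\omega I,\qquad M_k=qI-\eta H_k .
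$$

Since $0\preceq H_k\preceq3I$, we have $0\preceq M_k\preceq qI$.

**First derivative.** Fix a unit vector $e$ and let $u_k=D\theta_k(\lambda)[e]$. Then $u_0=0$ and

$$
u_{k+1}=M_ku_k-\eta\,\partial_\lambda\nabla_\theta\varphi^{(k)}[e].
$$

By induction, $\|u_k\|\le2\tau_k$. The map $\Xi(\lambda)=(\lambda,\theta_K(\lambda))$ is therefore Lipschitz with constant $1+2\tau\le L$, and so is $f_z$.

**Energy inequality.** Let $E_k=u_k^\top H_ku_k$. From $M_k^2\preceq qM_k$ we get $\|M_ku_k\|^2\le q^2\|u_k\|^2-q\eta E_k$. Thus

$$
\|u_{k+1}\|^2\le\|M_ku_k\|^2+8\eta q\tau_k+4\eta^2\le q\bar q\,\|u_k\|^2-q\eta E_k+8\eta\tau_{k+1}.
$$

Multiply by $(q\bar q)^i$, sum over $k$, and use $\tau_{k+1}\le\bar q^{-i}\tau$. This gives

$$
\eta\sum_k(q\bar q)^iE_k\le\frac{8\tau^2}{q}\le11\tau^2 .
\tag{3}
$$

**Second derivative.** Fix a unit vector $v_K$ and set $v_k=M_kv_{k+1}$, so that $\|v_{k+1}\|\le q^i$. Differentiating the inner recursion twice gives

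$$
\langle v_K,D^2\theta_K[e,e]\rangle=-\eta\sum_k\big\langle v_{k+1},D^2\nabla_\theta\varphi^{(k)}[(e,u_k),(e,u_k)]\big\rangle .
$$

The $\lambda\lambda$ terms contribute at most $2\tau$, and the mixed terms at most $8\tau^2$. It remains to bound

$$
\Gamma=\eta\sum_k\big|D_\theta^3\varphi^{(k)}[u_k,u_k,v_{k+1}]\big| .
$$

For $s=1$, Eq. (2) gives $\Gamma\le8\eta\sum_kq^i\tau_k^2\le8\tau^2\sigma$.

For $s=0$, Eq. (3) gives $\Gamma\le2\eta\sum_kq^iE_k\le22\tau^2$.

For $s=\frac12$, fix a unit vector $v$ and consider

$$
g(t)=u_k^\top\big(\nabla_\theta^2\varphi^{(k)}(\lambda,\theta_k+tv)+\omega I\big)u_k .
$$

This function is nonnegative and $|g''|\le2\|u_k\|^2$. Hence $0\le E_k+tg'(0)+t^2\|u_k\|^2$ for all $t$, which forces $|g'(0)|\le2\|u_k\|\sqrt{E_k}$. Since $g'(0)=D^3_\theta\varphi^{(k)}[u_k,u_k,v]$, the Cauchy–Schwarz inequality with Eqs. (2) and (3) yields

$$
\Gamma\le4\eta\sum_kq^i\tau_k\sqrt{E_k}
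\le4\Big(\eta\sum_k(q\bar q)^iE_k\Big)^{1/2}\Big(\eta\sum_k(q/\bar q)^i\tau_k^2\Big)^{1/2}
\le14\tau^2\sqrt\sigma .
$$

The form $\langle v_K,D^2\theta_K[\cdot,\cdot]\rangle$ is symmetric, so these diagonal bounds control $\|D^2\theta_K\|$. By Assumption 1, the gradient of $f_z$ is Lipschitz with constant

$$
L^2+\sup\|D^2\theta_K\|\le16\tau^2+2\tau+8\tau^2+22\tau^2\sigma^s\le80\tau^2\sigma^s ,
$$

where we used $\tau,\sigma\ge\frac12$. ∎

### A.2 Proof of Theorem 2

We use [3, Theorem 1], whose proof does not need a bounded loss. It states that the gap is at most $\beta$ if replacing one validation sample changes the expected loss of the output at any fixed $z$ by at most $\beta$.

Run UD on two validation sets that differ in one sample, with the same random choices, and let $\delta_t$ be the distance between the hyperparameters. Since $\gamma\le\mu/2$, each map $\lambda\mapsto(1-\alpha_t\mu)\lambda-\alpha_t\nabla f_z(\lambda)$ is $(1-\alpha_t\mu/2)$-Lipschitz. The differing sample has weight $1/m$ in GD and probability $1/m$ in SGD. In both cases,

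$$
\mathbb E\delta_{t+1}\le(1-\alpha_t\mu/2)\,\mathbb E\delta_t+2\alpha_tL/m .
$$

By induction, $\mathbb E\delta_t\le4L/(\mu m)$. We may therefore take $\beta=4L^2/(\mu m)$, which is at most $128\rho/m$ because $\mu\ge\tau^2$. ∎

### A.3 Proof of Theorem 3

The inequality $\|\lambda_{t+1}\|\le(1-\alpha_t\mu)\|\lambda_t\|+\alpha_tL$ gives $\|\lambda_t\|\le L/\mu$.

Condition on the minibatches of the final inner run, and put $\Xi_0=\Xi(0)$. On the ball $\|\lambda\|\le L/\mu$ we have $\|\Xi(\lambda)-\Xi_0\|\le\Delta:=L^2/\mu\le32\rho$. Write

$$
f_z(\lambda)=\ell(\Xi_0,z)+\langle\nabla\ell(\Xi_0,z),\Xi(\lambda)-\Xi_0\rangle+r_z(\lambda).
$$

The first term contributes zero to the expected gap. The second contributes at most $\Delta/\sqrt m$, because the empirical mean of $\nabla\ell(\Xi_0,z)$ deviates from its expectation by at most $1/\sqrt m$ in mean square norm.

The remainder satisfies $|r_z|\le\Delta^2/2$, so it contributes at most $\Delta^2$. It is also $\Delta L$-Lipschitz in $\lambda$ on the ball. The functions $z\mapsto r_z(\lambda)$ therefore have a uniform $\epsilon\Delta^2$-cover of size at most $(3/\epsilon)^d$ for $\epsilon\le1$. Symmetrization and Dudley's entropy bound [13, Chapter 8] bound their expected uniform deviation by

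$$
\frac{C\Delta^2}{\sqrt m}\int_0^1\sqrt{d\log(3/\epsilon)}\,d\epsilon\le C'\Delta^2\sqrt{d/m}. \qquad ∎
$$

## B Constructing the Worst Cases for Theorem 4

One coordinate of the trained hypothesis will decrease as the hyperparameter moves away from the origin. A linear outer loss on that coordinate then makes the origin unstable, and the validation set chooses the direction of escape.

Let $\chi$ be a smooth nondecreasing function on $[0,\infty)$ with $\chi(t)=t$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Put $Q(\vartheta)=\frac12\int_0^{\|\vartheta\|^2}\chi$. This function is convex and equals $\|\vartheta\|^4/4$ on the unit ball. Its derivatives of orders $2$ to $4$ are bounded by a constant $C_Q$ that does not depend on the dimension. For the remark after Theorem 4, let $C_Q$ bound the orders $2$ to $r$.

Set

$$
c_0=\min\Big\{10^{-5},\frac1{28C_Q}\Big\},\quad c_1=\frac{c_0}{50},\quad\kappa=\frac{c_1}8,\quad A=\frac\mu{\tau^2}+\kappa,\quad b=\frac{c_1}{24A},\quad a=\frac{c_0}{\sigma b^2}.
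$$

Then $\kappa/\rho\le A\le1/\rho$ and $c_1\rho/24\le b\le\frac13$. Except in Instance 1 below, we assume $\mu\le c_1\mu_c/24$. This gives

$$
1/b\le3+\sigma^s .
\tag{4}
$$

### B.1 The Inner Loss

Write $\lambda=(\lambda_x,\lambda_y)$ and $\theta=(x,y,\vartheta)$. The blocks $x$ and $y$ have the dimensions of $\lambda_x$ and $\lambda_y$, and $\vartheta$ has one more coordinate than $y$. Start from $\theta_0=0$ and give every training sample the loss

$$
\varphi=-\frac\omega2\|\theta\|^2-\langle\lambda_x,x\rangle-\langle\lambda_y,y\rangle-\big\langle(\lambda_y,b/\tau),\vartheta\big\rangle+aB^4Q(\vartheta/B).
$$

The mixed second derivative has norm at most $\sqrt2$. We check the remaining conditions using Eq. (4) and $\sigma\ge\frac12$.

- For $s=\frac12$, take $B=1$. Then $a\le c_0(3+\sqrt\sigma)^2/\sigma\le28c_0$, so the last term has derivatives of orders $2$ to $4$ bounded by $1$.
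- For $s=1$, take $B=2b$. Then $aB^2\le8c_0$ and $aB\le14c_0$, so its derivatives of orders $2$ and $3$ are bounded by $1$.
- For $s=0$, omit the block $\vartheta$.

In each case $\varphi$ meets the conditions of $\mathcal P_s$. After $K$ steps, $p:=(x,y)$ equals $\tau\lambda$ exactly.

Let $\mathrm{Hub}(t)=t^2/2$ on $[0,1]$ and $t-\frac12$ on $[1,\infty)$. For $s>0$, let $h$ be the last coordinate of $\vartheta_K$. For $s=0$, let $h=-\mathrm{Hub}(\|y\|)$.

**Lemma 1.** *The value $h$ depends only on $r=\|y\|$, where $y=\tau\lambda_y$. It satisfies $-1\le h'(r)\le0$ for all $r\ge0$, and $h'(r)\le-c_1r/b$ for $0\le r\le b$.*

*Proof.* For $s=0$, this follows from $\frac14\le b\le\frac13$. Now let $s>0$ and $w=r^2+b^2$. By induction, $\vartheta_k=\psi_k(w)\,(y,b)/\tau$, where $\psi_0=0$ and

$$
\psi_{k+1}=\psi_k\Big(q-\eta aB^2\chi\Big(\frac{w\psi_k^2}{\tau^2B^2}\Big)\Big)+\eta .
$$

The Hessian of $aB^4Q(\cdot/B)$ lies between $0$ and $I$. The right side is therefore nondecreasing in $\psi_k\ge0$ and nonincreasing in $w$. It follows that $0\le\psi_k\le\tau_k$ and that $\psi_K$ is nonincreasing in $w$. Since $h=b\psi_K(w)/\tau$, we get $h'\le0$. The first-derivative recursion of Appendix A.1, now with forcing of norm $1$, shows that $\vartheta_K$ is $\tau$-Lipschitz in $\lambda_y$. Thus $|h'|\le1$.

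For $w\le2b^2$, the argument of $\chi$ is at most $1$. On this range $\psi_k$ agrees with the polynomial defined by

$$
\psi_k=\tau_k-\frac{\eta aw}{\tau^2}\sum_{j<k}q^{k-1-j}\psi_j^3 .
$$

Consider this polynomial for complex $|w|\le w_0:=1/(8a\sigma)$. If $|\psi_j|\le2\tau_j$ for $j<k$, then Eq. (2) at horizon $k$ gives

$$
|\psi_k-\tau_k|\le8a|w|\sigma\tau_k^3/\tau^2\le\tau_k .
$$

By induction, $|\psi_K-\tau|\le\tau$ on the disk. For $0\le w\le2b^2=16c_0w_0$, Cauchy's coefficient estimates give

$$
|\psi_K'(w)-\psi_K'(0)|\le\frac\tau{w_0}\sum_{n\ge2}n(16c_0)^{n-1}\le512c_0\,a\sigma\tau\le\frac{a\sigma\tau}{100}.
\tag{5}
$$

It remains to estimate $\psi_K'(0)=-a\tau^{-2}\eta\sum_kq^i\tau_k^3$. Let $J=\lfloor K/2\rfloor\ge K/3$. We claim that $\tau_{K-j}\ge\bar q^{-j}\tau/2$ for $1\le j\le J$. For $q\le1$, this follows from the concavity of $k\mapsto\tau_k$. For $q>1$, it follows from $\tau=\tau_j+q^j\tau_{K-j}$ and $\tau_j\le\tau/2$. Hence

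$$
\eta\sum_kq^i\tau_k^3\ge\frac{\tau^3}{8\bar q^3}\,\eta\sum_{i<J}(q/\bar q^3)^i\ge\frac{\tau^3\sigma}{24\bar q^3}\ge\frac{\tau^3\sigma}{50}.
$$

For $q\le1$, the middle step compares the first $J$ terms of a nonincreasing sum with all $K$ terms. For $q>1$, it first uses $\sum_{i<J}q^{-2i}\ge\frac12\sum_{i<2J}q^{-i}$.

Together with Eq. (5), this gives $\psi_K'(w)\le-a\sigma\tau/100$ for $w\le2b^2$. Thus, for $r\le b$,

$$
h'(r)=2rb\,\psi_K'(w)/\tau\le-a\sigma br/50=-c_1r/b. \qquad ∎
$$

### B.2 The Outer Dynamics

Let $V(p)=\mathrm{Hub}(2\kappa\|p\|)/(4\kappa)$. It is convex and $\frac12$-Lipschitz, and it equals $\kappa\|p\|^2/2$ for $\|p\|\le1/(2\kappa)$. The outer loss is

$$
\ell(\theta,z)=V(p)+\tfrac18\vartheta_{\rm last}+g_z(p),
$$

with $\vartheta_{\rm last}$ replaced by $-\mathrm{Hub}(\|y\|)$ when $s=0$. In each instance below, $g_z$ is $\frac18$-Lipschitz with a $2\kappa$-Lipschitz gradient, and $V+g_z$ is convex. Assumption 1 then holds, and $\ell$ is convex for $s>0$.

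Put $\zeta=\alpha\tau^2$, so that $\kappa\alpha(\mu+\tau^2)\le\zeta A\le\frac14$. Let $\hat g$ be the validation average of $g_z$. In the variable $p_t=\tau\lambda_t$, UD becomes

$$
p_{t+1}=(1-\zeta A)p_t-\zeta\,\nabla\big(\tfrac18h+\hat g\big)(p_t),\qquad p_0=0,
\tag{6}
$$

as long as $\|p_t\|\le1/(2\kappa)$. The gradient in Eq. (6) has norm at most $\frac14$. By induction, $\|p_t\|\le1/(4A)\le1/(4\kappa)$ for all $t$. Since $0\le\psi_k\le\tau_k\le\tau$, all inner iterates are also bounded by an absolute constant.

**Lemma 2.** *Suppose $r_0=0$ and*

$$
r_{t+1}\ge(1-2\zeta A)r_t-\tfrac\zeta8h'(r_t)+\zeta P_t ,
$$

*where $P_t\ge0$ for all $t$ and $P_t\ge P>0$ for $t\ge t_0$. Then $r_t\ge0$ for all $t$, and $r_t\ge b/2$ for all $t\ge t_0+C\log(2+1/P)/(\zeta A)$.*

*Proof.* Nonnegativity follows from $h'\le0$ and $\zeta A\le\frac14$. If $r_t>b$, then $r_{t+1}\ge r_t/2>b/2$. If $r_t\le b$, Lemma 1 gives $-h'(r_t)/8\ge3Ar_t$, so

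$$
r_{t+1}\ge(1+\zeta A)r_t+\zeta P_t .
$$

The sequence therefore never leaves $[b/2,\infty)$ after entering it. Until it enters, $r_{t_0+t}\ge(P/A)\big((1+\zeta A)^t-1\big)$. The claim follows from $Ab\le1$. ∎

### B.3 Three Instances

A sample is a uniform pair $z=(j,\xi)\in\{1,\dots,N\}\times\{\pm1\}$, where $N\le m$. Let

$$
v=\sum_{l=1}^m\xi_le_{j_l}\in\mathbb Z^N .
$$

Each coordinate of $v$ has second moment $m/N$ and fourth moment at most $4(m/N)^2$. Hölder's inequality gives

$$
\mathbb E\|v\|_1\ge\tfrac12\sqrt{mN}.
\tag{7}
$$

Only $g_z$ depends on $z$, so only $g_z$ contributes to the gap. Unused hyperparameter coordinates are added to reach dimension $d$.

**Instance 1: the rate $\rho/m$.** Take $N=1$, a scalar $y$, and $g_z=-\xi y/16$. Omit $x$, $\vartheta$ and the term $h$. This problem belongs to every class, for every $\mu$. Eq. (6) gives

$$
y_T=\big(1-(1-\zeta A)^T\big)\frac v{16mA}.
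$$

The gap is $\mathbb E[y_Tv]/(16m)$. For $T\ge1/(\zeta A)$, it is at least $1/(512Am)\ge\rho/(512m)$. This proves part 1.

**Instance 2: the rate $\rho/\sqrt m$.** Use the same $g_z$, but keep the term $h$. If $v=0$, nothing moves. Otherwise $y_t=r_t\operatorname{sign}(v)$, and Lemma 2 applies with $t_0=0$ and $P=1/(16m)$. For the values of $T$ in Theorem 4, we get $r_T\ge b/2$. By Eq. (7), the gap is at least

$$
\frac b2\cdot\frac{\mathbb E|v|}{16m}\ge\frac b{64\sqrt m}.
$$

If $d<13$ or $\rho<1/\sqrt m$, then $\rho^2\min\{1,\sqrt{d/m}\}\le4\rho/\sqrt m$, and part 2 follows. Assume from now on that $d\ge13$ and $\rho\ge1/\sqrt m$.

**Instance 3: the rate $\rho^2\min\{1,\sqrt{d/m}\}$.** Take $N=\min\{m,\lfloor d/13\rfloor\}$, $x\in\mathbb R^N$ and $y\in\mathbb R^{12N}$. The block $x$ will record $v$, and the block $y$ will escape along a direction that encodes the signs of $v$.

*A packing.* Choose unit vectors $u_\pi\in\mathbb R^{12N}$, for $\pi\in\{\pm1\}^N$, with $\langle u_\pi,u_{\pi'}\rangle\le\frac12$ whenever $\pi\ne\pi'$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality and $4^Ne^{-12N/8}<1$. For $z=(j,\xi)$, define

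$$
\mathcal C_z=\operatorname{conv}\Big(\{y:\|y\|\le b/4\}\cup\{\tfrac b2u_\pi:\pi_j=\xi\}\Big).
$$

For $r\ge0$, the projection of $ru_\pi$ onto $\mathcal C_z$ is

$$
\min\{r,b/2\}\,u_\pi\quad\text{if }\pi_j=\xi,\qquad\min\{r,b/4\}\,u_\pi\quad\text{if }\pi_j\ne\xi .
\tag{8}
$$

In the first case, $\mathcal C_z$ contains this point and lies in the ball of radius $b/2$. In the second, it contains this point and lies in the half-space $\langle\cdot,u_\pi\rangle\le b/4$.

*A decoder.* Let $\pi(v)$ be the sign vector of $v$, with $\operatorname{sign}(0)=1$. It depends only on the direction $\bar v=v/\|v\|$. Nonparallel integer vectors satisfy $\|v\|^2\|v'\|^2-\langle v,v'\rangle^2\ge1$. Hence the distinct directions of nonzero integer vectors with $\|v\|_1\le m$ are at distance at least $m^{-2}$.

Fix a smooth function $\phi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Summing over these distinct directions, define

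$$
U(x)=\|x\|^2\sum_{\bar v}\phi\Big(4m^4\Big\|\frac x{\|x\|}-\bar v\Big\|^2\Big)u_{\pi(v)},\qquad U(0)=0 .
$$

At most one term is nonzero at any point. The map $U$ is homogeneous of degree two, and its derivative is $Cm^4$-Lipschitz. Near the open ray through $v$, it equals $\|x\|^2u_{\pi(v)}$.

Let $W(p)$ be $\varepsilon\langle U(x),y\rangle$ times a fixed smooth radial cutoff. The cutoff equals $1$ near the ball of radius $1/(4\kappa)$ and is supported inside the ball of radius $1/(2\kappa)$. With $\varepsilon=c\,m^{-4}$ for a small absolute $c$, both $W$ and $\nabla W$ are $\kappa$-Lipschitz. Since $V$ is $\kappa$-strongly convex on the larger ball, $V-W$ is convex.

*The loss.* Define

$$
g_z(p)=-\frac{\xi x_j}{16}+\kappa\,\mathrm{Hub}\big(\operatorname{dist}(y,\mathcal C_z)\big)-W(p).
$$

The function $\mathrm{Hub}(\operatorname{dist}(\cdot,\mathcal C_z))$ is the Moreau envelope of the distance to a convex set. It is therefore convex and $1$-Lipschitz, with a $1$-Lipschitz gradient. So $g_z$ meets the requirements of Appendix B.2.

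*The trajectory.* If $v=0$, nothing moves, and the sample contributes zero to the gap. Otherwise, let $\pi=\pi(v)$. We claim that $p_t=(X_t\bar v,\,r_tu_\pi)$ with $X_t,r_t\ge0$.

At such a point, $\nabla W=\varepsilon(2X_tr_t\bar v,\,X_t^2u_\pi)$. By Eq. (8), the gradient of the distance term is a multiple of $u_\pi$ with coefficient in $[0,\kappa r_t]\subseteq[0,Ar_t]$. Eq. (6) therefore preserves the claimed form and gives

$$
X_{t+1}\ge(1-\zeta A)X_t+\frac\zeta{16m},\qquad
r_{t+1}\ge(1-2\zeta A)r_t-\frac\zeta8h'(r_t)+\zeta\varepsilon X_t^2 .
$$

For $t\ge t_0=\lceil1/(\zeta A)\rceil$, the first inequality gives $X_t\ge1/(32mA)$. Since $A\le1/\rho\le\sqrt m$, Lemma 2 applies with $P=c\,m^{-7}$. Thus $r_T\ge b/2$ for the values of $T$ in Theorem 4.

*The gap.* The linear term contributes $X_T\|v\|/(16m)\ge0$, and $W$ contributes nothing. By Eq. (8) and the convexity of $\mathrm{Hub}$, the distance term is larger on samples with $\pi_j\ne\xi$ than on the others, by

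$$
\kappa\big(\mathrm{Hub}(r_T-b/4)-\mathrm{Hub}(r_T-b/2)\big)\ge\kappa b^2/32 .
$$

Such samples have probability $\frac12$ under $D$. Their frequency in the validation set is $\frac12-\|v\|_1/(2m)$. By Eq. (7), the gap is at least

$$
\frac{\kappa b^2}{32}\cdot\frac{\mathbb E\|v\|_1}{2m}\ge\frac{\kappa b^2}{128}\sqrt{\frac Nm}\ge c\rho^2\min\Big\{1,\sqrt{\frac dm}\Big\}.
$$

Choosing whichever of Instances 2 and 3 has the larger bound proves part 2 for GD.

### B.4 SGD in the Outer Level

Fix one of the instances and a validation set. Let $e_t$ be the difference between the SGD and GD hyperparameters at the same constant learning rate $\alpha$. The sampling noise has conditional mean zero and norm at most $2L$. By Theorem 1,

$$
\mathbb E\|e_{t+1}\|^2\le\big(1+\alpha(\mu+\gamma)\big)^2\,\mathbb E\|e_t\|^2+4\alpha^2L^2 .
$$

Hence $\mathbb E\|e_T\|^2\le4L^2\alpha^2T\,e^{2\alpha T(\mu+\gamma)}$, which tends to zero as $\alpha\to0$ with $\alpha T$ fixed. The difference between the expected and validation risks is $2L$-Lipschitz in $\lambda$. So for small enough $\alpha$, the gap of SGD is at least half the lower bound proved for GD. This completes the proof of Theorem 4. ∎
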